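\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fh}{\widehat f}

\title{Rate-Optimal Estimation of Piecewise Polynomial Signals\\ Using Fully Grown Binary Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Although binary segmentation is among the most widely used change point methods, its known guarantees require long segments, and beyond piecewise constant signals its splits need not fall on change points. We show that both obstacles can be overcome without altering a single split. The classical least squares tree is grown down to single observations, and the end points and splits of the nodes with a large gain are retained. We allow any fixed polynomial degree and Gaussian errors, possibly correlated, whose covariance is at most $\sigma^2$ times the identity for a known $\sigma$. With a data-driven threshold, the resulting fit satisfies an oracle inequality with remainder $\sigma^2k\log(en/k)$, the minimax order for $k\ge3$ pieces. No condition is placed on the spacing, size, sign or continuity of the changes. If every change has local energy at least a constant times $\sigma^2\log n$, and segments exceed a constant length, a thinning step recovers the exact number of change points with high probability. It locates them at the minimax rate up to a logarithm. The proofs rest on a deterministic theorem about the greedy tree. This theorem also shows that $J$ change points produce $O(J\log\log n)$ retained points at thresholds of order $\sigma\sqrt{\log n}$, and we prove that the iterated logarithm cannot be removed.
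\end{abstract}

\section{Introduction}\label{sec:intro}

Binary segmentation has been in use for half a century. Introduced by \citet{SK} and \citet{Vo}, it divides the data where a single break improves the fit most, repeats this on both parts, and stops where the improvement is no longer significant. The same recursion grows regression trees \citep{BFOS}. We review here only the work that bears on its statistical accuracy.

Our observations follow the model
\begin{equation}\label{model}
y_i=f_i+\varepsilon_i,\qquad i=1,\ldots,n,\qquad \varepsilon\sim N(0,\Sigma),\quad \Sigma\preceq\sigma^2\mathbf I,
\end{equation}
where $\sigma$ is known. This includes independent errors and stationary Gaussian errors with a bounded spectral density. For a fixed degree $r\ge0$, we want to estimate $f$ by a piecewise polynomial. When $f$ is itself a piecewise polynomial, we also want the number and the locations of its change points.

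For $r=0$, the theory of binary segmentation starts from a lemma of \citet{Ve}: without noise, the best split is a change point. Consistency has been derived from this lemma for long segments. For example, \citet{F14} requires lengths of order greater than $n^{3/4}$ when the jumps have constant size. Some such condition is unavoidable for the usual algorithm, which overlooks a short segment inside a long one. The established remedy is to change the search, using random or seeded intervals \citep{F14,F20,WYR,KBLM}.

For $r\ge1$, Venkatraman's lemma is false, as \citet{BCF} show for piecewise linear signals. They search the narrowest significant intervals instead. Recently, \citet{F26} added a look-ahead step to binary segmentation and proved consistency for continuous piecewise linear signals with a fixed number of kinks, separated by distances of order $n$. For general $r$, \citet{YCX} obtain nearly minimax localisation from an $\ell_0$-penalized search over all partitions, followed by a local refinement.

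For estimation, the minimax squared error over signals with $k\ge3$ pieces has order $\sigma^2k\log(en/k)$. It is attained by a penalized search over all partitions \citep{BM,Le,GHZ,SHH}. The bounds known for fixed or greedily built trees have order $\sigma^2k\log^2n$, and their proofs use a logarithmic depth. This applies to dyadic trees \citep{Do,CG}, to bottom-up merging \citep{F18}, and to the unbalanced Haar estimator of \citet{F07}. The last of these is the closest precursor of our work. For $r=0$, it grows a complete top-down tree and thresholds its coefficients, and its theory constrains every split to be balanced. The adaptive bounds for trend filtering depend on the spacing of the changes \citep{GLCS,OG}, and for $r=0$ this dependence is known to be necessary \citep{FG}.

Our starting point is the PRUTF algorithm of \citet{MC}, who seek one sequential method for all degrees. They follow the dual path of trend filtering, delete $r+1$ dual coordinates at each detected change, and reset some signs to zero to deal with staircases, that is, consecutive changes of equal sign. They report that the method misses frequent changes, attribute this to its stopping rule, and leave the theory for dependent errors open. If all signs are reset and each block of $r+1$ dual coordinates is standardized, their search becomes least squares binary segmentation of degree $r$. This raises the question of whether stopping is the only real defect of that search. We prove that, as far as the order of the risk is concerned, it is. Our contributions are as follows.

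\begin{itemize}
\item We prove a deterministic theorem on the fully grown tree, valid for all data and without a balance condition. In particular, the retained splits solve $\ell_0$-penalized least squares within a factor $O(\log\log n)$.
\item Under \eqref{model}, we prove an oracle inequality with remainder $\sigma^2k\log(en/k)$ for every signal. The greedy tree therefore matches the search over all $2^{n-1}$ partitions up to a constant depending on $r$. To our knowledge this is new even for $r=0$.
\item Under \eqref{model} and a local energy condition of order $\sigma^2\log n$, we recover the number and the locations of the change points. Staircases are allowed, and segments may be as short as $4(r+1)$.
\end{itemize}

Section \ref{sec:notation} introduces the basic concepts, and Section \ref{sec:alg} gives the algorithm. Section \ref{sec:path} describes its solution path. The choice of the threshold and the risk are treated in Section \ref{sec:risk}, and change point recovery in Section \ref{sec:recovery}. Section \ref{sec:disc} is a discussion. The proofs are collected in the Appendix and use no result of \citet{MC}.

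\section{Notations and Basic Concepts}\label{sec:notation}

\subsection{Notations}

We assume $n\ge16$, and a \emph{polynomial} always has degree at most $r$. The letter $A$ denotes a constant that depends only on $r$ and may change from line to line. The constants $\Lambda$, $A_0$, $c_1$, $c_2$, $c_3$ also depend only on $r$, but are fixed.

An interval is a set $I=(a,b]=\{a+1,\ldots,b\}$. A \emph{cut} of $I$ is an integer $t$ with $a<t<b$. It divides $I$ into the prefix $(a,t]$ and the suffix $(t,b]$. We also count $I$ as a prefix and a suffix of itself. The Euclidean inner product and norm on $I$ are $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$.

We write $P_Iv$ for the least squares polynomial fit to $v$ on $I$. If $|I|\le r$, it is the interpolant of degree less than $|I|$. The norm $\|P_Iv\|$ is always taken on $I$, and $\RSS(I)=\|y-P_Iy\|_I^2$. For $g\in\mathbb R^n$, let $k(g)$ be the least number of intervals in a partition of $(0,n]$ on each of which $g$ is a polynomial.

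\subsection{The Contrast and the Dual Variables of Trend Filtering}

Let a cut $t$ divide $I$ into $I'$ and $I''$. Its \emph{contrast} $C(I,t)\ge0$ is given by $C(I,t)^2=\RSS(I)-\RSS(I')-\RSS(I'')$. By Pythagoras' theorem,
\begin{equation}\label{contrast}
C(I,t)^2=\min_p\Big\{\|P_{I'}(y-p)\|^2+\|P_{I''}(y-p)\|^2\Big\},
\end{equation}
where the minimum is over polynomials and is attained at $p=P_Iy$. Put $M(I)=\max_tC(I,t)$, with $M(I)=0$ if $|I|=1$. Then
\begin{equation}\label{prefix}
\|P_W(y-P_Iy)\|\le M(I)\qquad\text{for every prefix or suffix $W$ of $I$.}
\end{equation}

To see the connection with PRUTF, let $D$ be the difference matrix of order $r+1$ on $I$. When the neighbouring signs are zero, the dual vector on $I$ is $\widehat u=(DD^T)^{-1}Dy$. Suppose that $I'$ and $I''$ each have more than $r$ points, and let $B$ index the $r+1$ rows of $D$ that involve both. We have $\RSS(I)=(Dy)^T(DD^T)^{-1}Dy$, and deleting the rows in $B$ from this expression gives $\RSS(I')+\RSS(I'')$. Block inversion then yields
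\[
C(I,t)^2=\widehat u_B^T\,\big\{[(DD^T)^{-1}]_{BB}\big\}^{-1}\,\widehat u_B .
\]
Thus the contrast is the standardized length of the dual block that PRUTF deletes.

\subsection{Flat Intervals and Anchors}

The first of our two definitions is a polynomial form of the multiresolution criterion of \citet{DK} and \citet{FMS}.

\begin{definition}
The vector $y$ is $z$-flat on an interval $U$ if there is a polynomial $p$, called a witness, such that $\|P_W(y-p)\|\le z$ for all intervals $W\subseteq U$.
\end{definition}

By \eqref{contrast}, $z$-flatness on $U$ implies $M(I)\le\sqrt2z$ for all $I\subseteq U$.

\begin{definition}
For $W=(s,s']$, put $W^*=[\,s-|W|,\ s'+|W|\,]$. A set of integers anchors a family $\cW$ of disjoint intervals if it meets $W^*$ for every $W\in\cW$. The anchor number $\nu(\cW)$ is the least size of such a set.
\end{definition}

The anchors can be taken in $\{1,\ldots,n\}$, and $\nu(\cW)\le|\cW|$. A single left-to-right sweep over the sorted right ends of the $W^*$ computes $\nu(\cW)$. Intervals that close in geometrically on one point can share one anchor, however many of them there are.

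\section{Solution Path of Fully Grown Binary Segmentation}\label{sec:alg}

\begin{algorithm}[Fully grown binary segmentation]\label{alg:main}
\mbox{}
\begin{enumerate}
\item Start from the root $(0,n]$. Split each node $I$ with $|I|\ge2$ at a cut that maximizes $C(I,\cdot)$, and continue until all leaves are single points.
\item Given $\lambda>0$, call a node loud if $M(I)>\lambda$, and quiet otherwise. For each loud node $(a,b]$ split at $t$, mark $a$, $t$ and $b$. Let $\cS_\lambda$ be the set of marked points other than $0$ and $n$.
\item The points of $\cS_\lambda$ divide $(0,n]$ into segments. Let $\fh_\lambda$ be the least squares polynomial fit on each segment, and let $\nu_\lambda$ be the anchor number of the family of segments.
\end{enumerate}
\end{algorithm}

The tree does not depend on $\lambda$. As $\lambda$ decreases, the sets $\cS_\lambda$ form a nested path of at most $n$ models.

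\begin{remark}
A loud node is retained even if its ancestors are quiet, and those ancestors are not retained with it. The procedure therefore differs both from early stopping and from pruning to a rooted subtree.
\end{remark}

\begin{remark}\label{rem:cost}
With cumulative moments, a node $I$ costs $O(|I|)$ arithmetic operations. The total cost is of order $n$ times the depth, and hence $O(n^2)$. Theorem \ref{thm:det} uses the maximizing property only at loud nodes. For a fixed $\lambda$, one may therefore halve the quiet nodes, and Theorem \ref{thm:det}, Corollary \ref{cor:approx}, Theorem \ref{thm:risk}(a) and Theorem \ref{thm:rec} remain true. This variant costs $O\{n(\log n+|\cS_\lambda|)\}$.
\end{remark}

\section{Properties of the Solution Path}\label{sec:path}

The following theorem involves no probability. Its first part says that the algorithm leaves no structure unexplained, although it only ever examines prefixes and suffixes of nodes. Its second part compares the output with any other partition that explains the data.

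\begin{theorem}\label{thm:det}
There are constants $A$ and $\Lambda\ge4$ such that the following hold for all $y\in\mathbb R^n$ and $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item The vector $y$ is $A\lambda$-flat on each segment of $\cS_\lambda$.
\item Suppose that $(0,n]$ has a partition into $N$ intervals on each of which $y$ is $(\lambda/\Lambda)$-flat. Then
\[
|\cS_\lambda|\le A\,(N-1)\log\log n\qquad\text{and}\qquad\nu_\lambda\le A\,N .
\]
\end{enumerate}
\end{theorem}
The two parts are proved in Appendices \ref{app:a} and \ref{app:b}.

Part (b) takes the place of Venkatraman's lemma. A loud split that misses the change points of its node either separates them or moves an end of the node much closer to them. The first outcome can occur only $O(N)$ times. The second produces rapidly shrinking cascades, and each cascade needs a bounded number of anchors.

\begin{corollary}\label{cor:approx}
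For $y\in\mathbb R^n$ and $\lambda>0$, let $Q=\min_g\{\|y-g\|^2+\lambda^2k(g)\}$. Then $\|y-\fh_\lambda\|^2\le AQ$ and $\lambda^2|\cS_\lambda|\le AQ\log\log n$.
\end{corollary}
The proof appears in Appendix \ref{app:risk}. The cascades do occur, even for piecewise constant signals with independent errors.

\begin{theorem}\label{thm:sharp}
Let $r=0$ and $\Sigma=\mathbf I$. Let $f$ equal $\sqrt n\log n$ at $\lfloor n/2\rfloor$ and zero elsewhere, so that it has two change points. If $\lambda\le(\log n)/2$, then with probability tending to one the tree has a path from the root consisting of at least $(1-o(1))\log_2\log n$ loud nodes.
\end{theorem}
Appendix \ref{app:sharp} contains the proof. Thus the factor $\log\log n$ in Theorem \ref{thm:det}(b) is necessary. It does not enter the risk, because the noise absorbed by a partition is controlled by its anchor number.

\section{Threshold Selection and Risk}\label{sec:risk}

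Put $\varphi(k)=k\log(en/k)$. For a constant $K$, we select a model on the path by
\begin{equation}\label{select}
\widehat\lambda\in\operatorname*{argmin}_{\lambda>0}\Big\{\|y-\fh_\lambda\|^2+K\sigma^2\varphi(\nu_\lambda)\Big\}.
\end{equation}
This is a penalty of the type used by \citet{BM}, with the anchor number in place of the number of segments.

\begin{theorem}\label{thm:risk}
There are constants $A$ and $A_0\ge1$ such that the following hold under \eqref{model} for every $f\in\mathbb R^n$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Fixed threshold.} For every $\lambda>0$,
\[
\E\|\fh_\lambda-f\|^2\le A\min_{g\in\mathbb R^n}\Big\{\|f-g\|^2+\lambda^2k(g)\Big\}+A\sigma^2n\,e^{-\lambda^2/(A\sigma^2)} .
\]
\item \textbf{Selected threshold.} For every $K\ge4A_0$,
\[
\E\|\fh_{\widehat\lambda}-f\|^2\le AK\min_{g\in\mathbb R^n}\Big\{\|f-g\|^2+\sigma^2k(g)\log\frac{en}{k(g)}\Big\}.
\]
\end{enumerate}
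\end{theorem}
The proof is in Appendix \ref{app:risk}.

For $\Sigma=\sigma^2\mathbf I$ and $3\le k\le n$, the minimax risk over $\{f:k(f)\le k\}$ is at least a constant times $\sigma^2k\log(en/k)$. Indeed, this class contains all vectors with $\lfloor(k-1)/2\rfloor$ nonzero entries; see also \citet{GHZ}. Part (b) attains this order for all such $k$ at once, including frequent changes with $k$ proportional to $n$.

\begin{remark}
The usual stopping rule destroys this property. Take $\lambda$ to be a large multiple of $\sigma\sqrt{\log n}$, and let $f$ be a spike of height $\lambda\sqrt n/A$ at $\lceil n/2\rceil$. Any cut of the root leaves the spike in an interval with at least $n/2$ points. For large $A$, equation \eqref{contrast} with $p=0$ and Lemma \ref{lem:poly} show that the root is quiet with high probability. Stopping there gives a squared error of order $n\sigma^2\log n$, whereas part (a) gives $O(\sigma^2\log n)$.
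\end{remark}

\section{Change Point Recovery}\label{sec:recovery}

Let $0=\tau_0<\tau_1<\cdots<\tau_J<\tau_{J+1}=n$. Suppose that $f$ equals a polynomial $p_j$ on $(\tau_j,\tau_{j+1}]$, with $p_j\ne p_{j-1}$. For $1\le j\le J$, define
\[
\Delta_j=\min\{\tau_j-\tau_{j-1},\,\tau_{j+1}-\tau_j\},\qquad
\rho_j(x)=\min\big\{h\in\mathbb Z:\ h>r,\ \|p_j-p_{j-1}\|_{(\tau_j-h,\tau_j+h]}>x\big\}.
\]
Thus $\rho_j(x)$ is the radius at which the energy of the $j$-th change exceeds $x^2$.

By Theorem \ref{thm:sharp}, the set $\cS_\lambda$ must be thinned if the number of changes is wanted. We use the principle of fewest changes, as in \citet{FMS}.

\begin{algorithm}[Thinning]\label{alg:thin}
\mbox{}
\begin{enumerate}
\item Take as candidates $0$, $n$ and all integers in $[0,n]$ within distance $r$ of $\cS_\lambda$.
\item Reject a pair of candidates $s<s'$ if $C((s,s'],t)>c_2\lambda$ for some candidate $t$ strictly between them.
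\item Return a smallest set of candidates $\widehat\tau_1<\cdots<\widehat\tau_{\widehat J}$ that has a member strictly between the two points of every rejected pair.
\end{enumerate}
\end{algorithm}

Step 2 evaluates $O(1+|\cS_\lambda|^3)$ contrasts, and step 3 is a left-to-right sweep.

\begin{theorem}\label{thm:rec}
Let $z_0=\sigma\sqrt{8(r+1)\log n}$. There are constants $c_1,c_2,c_3$ such that, under \eqref{model} and with probability at least $1-2(r+1)n^{-2}$, the following hold for all $\lambda\ge\Lambda z_0$.
\begin{enumerate}[label=(\alph*)]
\item Every loud node has a change point among its cuts, and $|\cS_\lambda|\le AJ\log\log n$.
\item For each $j$ with $\rho_j(c_1\lambda)\le\Delta_j$, some point of $\cS_\lambda$ lies at distance less than $\rho_j(c_1\lambda)$ from $\tau_j$.
\item If $4\rho_j(c_3\lambda)\le\Delta_j$ for all $j$, then $\widehat J=J$ and $|\widehat\tau_j-\tau_j|<2\rho_j(c_3\lambda)$ for all $j$.
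\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:rec}. Note that part (b) makes no assumption on the other change points.

\begin{remark}
Write $p_j(i)-p_{j-1}(i)=\sum_{l=0}^r\kappa_{jl}\{(i-\tau_j)/n\}^l$ and take $\lambda=\Lambda z_0$. By \eqref{coef},
\[
\rho_j(c_3\lambda)\le r+1+A\min_{l:\,\kappa_{jl}\ne0}\Big(\frac{n^{2l}\sigma^2\log n}{\kappa_{jl}^2}\Big)^{1/(2l+1)} .
\]
This is the localisation rate of \citet{YCX}, which they show to be minimax up to the logarithm. The algorithm need not know which derivatives jump. For $r=0$, part (c) applies when $\Delta_j\ge4$ and $\kappa_{j0}^2\Delta_j\ge A\sigma^2\log n$. The order of the latter condition cannot be improved in general \citep{WYR}.
\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that the classical binary segmentation tree contains a rate-optimal model for every fixed polynomial degree, and that a penalized criterion finds one. Random intervals, balance constraints and sign conditions are not needed. The noise enters only through its polynomial projections on intervals, so correlated Gaussian errors require no change to the tree.

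The results have three limitations. The constants have not been optimized, so the thresholds would need calibration in practice. A bound $\sigma$ on the noise level is assumed to be known. Finally, we have no better bound than $O(n^2)$ for the cost of the unmodified tree; determining its depth on pure noise would be a first step.

\appendix
\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

\subsection{Two Preliminary Lemmas}

\begin{lemma}\label{lem:poly}
Let $W\subseteq W'$ be intervals and let $p$ be a polynomial.
\begin{enumerate}[label=(\alph*)]
\item $\max_W|p|\le A|W|^{-1/2}\|p\|_W$.
\item If $\deg p<|W|$, then $\max_{W'}|p|\le A(|W'|/|W|)^r\,|W|^{-1/2}\|p\|_W$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} For (b), translate so that $W=\{1,\ldots,m\}$, and write $p(i)=\sum_{l\le\min(r,m-1)}b_l(i/m)^l$. Then $m^{-1}\|p\|_W^2$ is a positive definite quadratic form in the $b_l$. Its matrix tends to the Hilbert matrix as $m\to\infty$, so its least eigenvalue is bounded below uniformly in $m$. Hence
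\begin{equation}\label{coef}
\max_l|b_l|\le Am^{-1/2}\|p\|_W .
\end{equation}
Since $|i|\le|W'|$ on $W'$, this proves (b). For (a), replace $p$ by $P_Wp$ and take $W'=W$. \hfill$\square$

\begin{lemma}\label{lem:mid}
Let $H'$ be a prefix or suffix of $H$, and let $W\subseteq H'$ be an interval. For every polynomial $\pi$,
\[
|\langle y-P_Hy,\pi\rangle_W|\le2M(H)\|\pi\|_{H'} .
\]
If $|W|\ge|H'|/2$, then $\|P_W(y-P_Hy)\|\le AM(H)$.
\end{lemma}

\noindent\emph{Proof.} The interval $W$ is a difference of two prefixes, or of two suffixes, of $H$ that lie in $H'$, one of them possibly empty. Thus \eqref{prefix} gives the first bound. For the second, maximize over $\pi$ with $\deg\pi<|W|$ and $\|\pi\|_W=1$, and use Lemma \ref{lem:poly}(b). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:det}(a)}\label{app:a}

Let $U$ be a segment with $|U|\ge2$; single points are trivially flat. Let $I$ be the smallest node containing $U$. It is split at a cut $t$ of $U$. No cut of $U$ is marked, so $I$ is quiet. A proper descendant of $I$ that meets $U$ lies on one side of $t$, so one of its end points is a cut of $U$. It is therefore quiet as well.

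Put $p=P_Iy$. We claim that every node $H\subseteq I$ that meets $U$ satisfies
\begin{equation}\label{drift}
\max_H|P_Hy-p|\le A\lambda|H|^{-1/2}.
\end{equation}
On the path from $I$ to $H$, choose $I=H_0\supset H_1\supset\cdots\supset H_q=H$ as follows. The node $H_{j+1}$ is the first one below $H_j$ of length at most $|H_j|/2$, or is $H$ if there is none. The parent $G$ of $H_{j+1}$ satisfies $G\subseteq H_j$ and $|G|>|H_j|/2$. Lemma \ref{lem:mid} and \eqref{prefix} give
\[
\|P_Gy-P_{H_j}y\|_G\le A\lambda,\qquad\|P_{H_{j+1}}y-P_Gy\|_{H_{j+1}}\le\lambda .
\]
By Lemma \ref{lem:poly}(a), $|P_{H_{j+1}}y-P_{H_j}y|\le A\lambda|H_{j+1}|^{-1/2}$ on $H$. The lengths at least halve at every step except possibly the last, so summing over $j$ proves \eqref{drift}.

If $W$ is a prefix or suffix of such a node $H$, then \eqref{prefix} and \eqref{drift} give $\|P_W(y-p)\|\le A\lambda$. Now let $W\subseteq U$ be arbitrary. If $|W|=1$, it is a node. Otherwise, the smallest node containing $W$ divides it into a suffix $W_1$ of one child and a prefix $W_2$ of the other. Since $\|P_Wv\|^2\le\|P_{W_1}v\|^2+\|P_{W_2}v\|^2$ for every $v$, the polynomial $p$ is a witness. \hfill$\square$

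\subsection{Proof of Theorem \ref{thm:det}(b)}\label{app:b}

Put $z=\lambda/\Lambda$. The constants $A$ in this proof do not depend on $\Lambda$, which is chosen large in terms of them. Call the $N-1$ interior break points of the given partition \emph{knots}. The knots of a node are those among its cuts. A node without knots has $M\le\sqrt2z$ and is quiet.

The nodes that share a given nonempty set of knots form a path in the tree, which we call a \emph{chain}. Any two knot sets are nested or disjoint, so there are at most $2(N-1)$ chains.

Fix a chain with least knot $\alpha$ and greatest knot $\beta$. A node $I=(a,b]$ of the chain consists of the \emph{core} $(\alpha,\beta]$, which may be empty, and the two \emph{stubs} $(a,\alpha]$ and $(\beta,b]$. Write
\[
m=\beta-\alpha,\qquad L=\alpha-a,\qquad R=b-\beta,\qquad u=\min(L,R),\qquad M=M(I).
\]
The vector $y$ is $z$-flat on the stubs, with witnesses $p_L$ and $p_R$ common to the whole chain.

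Every node of the chain except the last is split at a cut of one of its stubs. Call a node \emph{regular} if it is loud, is not the last, and the stub that it shortens keeps more than $r$ points. At most $2r+1$ loud nodes of the chain are not regular. Call a node \emph{wide} if $u>\max(m,r)$, and \emph{narrow} otherwise; these are its two possible types. The wide nodes precede the narrow ones. Steps 1 and 2 are written for a split in the right stub, and the left stub is symmetric.

\medskip\noindent\textbf{Step 1: a regular split shortens its stub sharply.}
Let $I$ be regular and split at $t\in(\beta,b)$. Put $R'=t-\beta>r$. Making the two cuts $\beta$ and $t$ in either order gives
\[
C(I,t)^2+C((a,t],\beta)^2=C(I,\beta)^2+C((\beta,b],t)^2 .
\]
The last term is at most $2z^2$, and $C(I,t)=M\ge C(I,\beta)$. Therefore
\begin{equation}\label{exchange}
C((a,t],\beta)\le\sqrt2z,\qquad M\le C(I,\beta)+\sqrt2z .
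\end{equation}
Let $q=P_{(a,t]}y$. The first inequality and \eqref{contrast} give $\|P_{(a,\beta]}(y-q)\|\le\sqrt2z$ and $\|q-p_R\|_{(\beta,t]}\le3z$. Taking $p=p_R$ and then $p=q$ in \eqref{contrast}, we obtain
\[
C(I,\beta)\le3z+\min\big\{\|q-p_R\|_{(a,\beta]},\ \|q-p_R\|_{(\beta,b]}\big\}.
\]
Lemma \ref{lem:poly}(b) with $W=(\beta,t]$ now yields
\[
M\le Az\Big(1+\frac{\min(L+m,R)}{R'}\Big)^{r+1/2}.
\]
Put $\mu=M/z>\Lambda$. Since $r+1/2<r+1$, for large $\Lambda$ this implies
\begin{equation}\label{shrink}
R'\le\tfrac12\,\mu^{-1/(r+1)}\min(L+m,R).
\end{equation}
In particular $\mu\le n^{r+1}$. Since $\min(L+m,R)\le u+m$, there are two further consequences.
\begin{itemize}
\item If $I$ is wide, the next node of the chain has $u'\le\mu^{-1/(r+1)}u$.
\item If $I$ is narrow, then $r<R'\le\{\max(m,r)+m\}/2$ forces $m>r$. Hence $u\le m$ and $R'\le\mu^{-1/(r+1)}\min(m,R)$.
\end{itemize}

\medskip\noindent\textbf{Step 2: comparison of contrasts along the chain.}
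Let $I_0\supseteq I\supseteq I_2$ be nodes of the chain, with $I$ as in Step 1. Subscripts $0$ and $2$ indicate quantities belonging to $I_0$ and $I_2$. We prove
\begin{align}
M&\le A\Big(z+M_0\sqrt{R/\min(m,R_0)}\Big)&&\text{if $I_0$ is narrow and $R\le m$,}\label{narrow}\\
M&\le A\Big(z+M_0\sqrt{u/u_0}+M_2\sqrt{u_2/u}\Big)&&\text{if all three nodes are wide.}\label{wide}
\end{align}
By \eqref{exchange}, it suffices to bound $C(I,\beta)$. We may replace $y$ by $w=y-P_{I_0}y$ in \eqref{contrast}.

On a stub $S$ of $I_0$, the difference between the witness and $P_{I_0}y$ has norm at most $M_0+z$, by \eqref{prefix}. Lemma \ref{lem:poly}(a) and flatness then give
\begin{equation}\label{stub}
\|P_Ww\|\le Az+AM_0\sqrt{|W|/|S|}\qquad\text{for all intervals }W\subseteq S .
\end{equation}

\emph{Narrow case.} By Step 1, $m>r$, and so $u_0\le m$. The core thus fills at least half of a prefix or suffix of $I_0$, and Lemma \ref{lem:mid} gives $\|P_{(\alpha,\beta]}w\|\le AM_0$. Together with \eqref{stub}, this shows that $q=P_{(a,\beta]}w$ has norm at most $A(z+M_0)$ on $(a,\beta]$. Since $R\le m$, Lemma \ref{lem:poly}(b) gives $\|q\|_{(\beta,b]}\le A(z+M_0)\sqrt{R/m}$. Taking $p=q$ in \eqref{contrast}, we have
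\[
C(I,\beta)\le\|P_{(\beta,b]}w\|+\|q\|_{(\beta,b]} .
\]
Applying \eqref{stub} to the first term proves \eqref{narrow}.

\emph{Wide case.} Put $\Theta=z/\sqrt u+M_0/\sqrt{u_0}+M_2\sqrt{u_2}/u$. We first show that
\begin{equation}\label{side}
\|P_Hw\|\le A\Theta\sqrt{|H|}\qquad\text{for }H=(a,\beta]\text{ and }H=(\beta,b].
\end{equation}
In both cases $|H|\ge u>r$. For $H=(\beta,b]$, the bound follows from \eqref{stub}. For $H=(a,\beta]$, let $\pi$ be a polynomial with $\|\pi\|_H=1$. The left stub contributes at most $A\Theta\sqrt{|H|}$ to $\langle w,\pi\rangle_H$, again by \eqref{stub}.

To treat the core, let $S_2$ be a shorter stub of $I_2$, and let $H'$ be its union with the core. Then $H'$ is a prefix or suffix of $I_2$, with $|H'|\le2u_2$ and $|H\cup H'|\le2|H|$. Lemma \ref{lem:poly}(b) gives $\|\pi\|_{H'}\le A\sqrt{u_2/|H|}$. Write $w=(y-P_{I_2}y)+d$, where $d$ is a polynomial. Since $|S_2|=u_2>r$, Lemma \ref{lem:poly}(b), \eqref{prefix} and \eqref{stub} give
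\[
\|d\|_{H'}\le A\|d\|_{S_2}\le A\big(\|P_{S_2}w\|+M_2\big)\le A\big(z+M_0\sqrt{u_2/u_0}+M_2\big).
\]
Apply Lemma \ref{lem:mid} to $y-P_{I_2}y$ and the Cauchy--Schwarz inequality to $d$. As $u_2\le u\le|H|$,
\[
|\langle w,\pi\rangle_{(\alpha,\beta]}|\le A\big(z+M_0\sqrt{u_2/u_0}+M_2\big)\sqrt{u_2/|H|}\le A\Theta\sqrt{|H|} .
\]
This proves \eqref{side}.

Let $H_+$ be the longer and $H_-$ the shorter of $(a,\beta]$ and $(\beta,b]$. Then $|H_-|\le u+m\le2u$. By \eqref{side} and Lemma \ref{lem:poly}(b), $|P_{H_+}w|\le A\Theta$ on all of $I$. Taking $p=P_{H_+}w$ in \eqref{contrast} gives
\[
C(I,\beta)\le\|P_{H_-}w\|+A\Theta\sqrt{|H_-|}\le A\Theta\sqrt u,
\]
which proves \eqref{wide}.

\medskip\noindent\textbf{Step 3: counting.}
We claim the following.
\begin{quote}
Let $\mu_*\ge\Lambda$, and let $I_0\supseteq I_2$ be nodes of the chain of the same type, with $M_0,M_2\le\mu_*^2z$. Then at most $8(r+1)$ regular nodes $I$ with $I_0\supseteq I\supseteq I_2$ have $M(I)\ge\mu_*z$.
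\end{quote}
Suppose that there are $8(r+1)+1$ such nodes. Stub lengths never increase along the chain. In the wide case, Step 1 shows that the middle node has $u\le\mu_*^{-4}u_0$ and $u_2\le\mu_*^{-4}u$. In the narrow case, $4(r+1)+1$ of the nodes shorten the same stub, say the right one. By Step 1, the last of these has $R\le\mu_*^{-4}\min(m,R_0)$. In the respective cases, \eqref{wide} or \eqref{narrow} gives $M\le Az$ for that node. This is impossible for large $\Lambda$, and the claim follows.

Regular nodes satisfy $\Lambda<M/z\le n^{r+1}$. This range is covered by at most $A\log\log n$ intervals $[\Lambda^{2^j},\Lambda^{2^{j+1}}]$, $j\ge0$. For each of these intervals and each type, apply the claim with $\mu_*=\Lambda^{2^j}$, taking for $I_0$ and $I_2$ the first and last regular nodes of that type with $M/z$ in the interval. The chain thus has at most $A\log\log n$ loud nodes. Summing over the chains proves the bound on $|\cS_\lambda|$.

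Next, apply the claim with $\mu_*=\Lambda$, taking for $I_0$ and $I_2$ the first and last quiet nodes of a given type. At most $A$ loud nodes lie between them. It follows that at most $A$ loud nodes of the chain have a quiet parent in the chain.

\medskip\noindent\textbf{Step 4: anchors.}
Call a loud node \emph{exceptional} if it is not regular, or is the first of its chain, or has a quiet parent. By Step 3 there are at most $A(N-1)$ exceptional nodes. Let $\cA$ consist of $0$, $n$, the knots, and the points marked by exceptional nodes. Then $|\cA|\le AN$.

The end points of a loud node that is not exceptional are also marked by its parent. By induction from the root, every marked point outside $\cA$ is therefore the split point of a regular node.

Let $U=(s,s']$ be a segment. We must show that $\cA$ meets $U^*$, and we may assume that $\cA$ misses $[s,s']$. Then $s$ and $s'$ are the split points of regular nodes $I$ and $I'$, and no knot lies in $[s,s']$.

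If $s$ is in the left stub of $I$, then $I$ has a knot beyond $s'$. In that case $s'$ is a cut of $I$, and $I$ is a proper ancestor of $I'$. Likewise, if $s'$ is in the right stub of $I'$, then $I'$ is a proper ancestor of $I$. These cannot both happen. By symmetry, we may assume that $s$ is in the right stub $(\beta,b]$ of $I$.

The child $(s,b]$ has no knots, so none of its cuts is the split point of a loud node. Since $b$ is marked, it follows that $s'=b$. By \eqref{shrink}, $s-\beta\le(b-\beta)/2$, that is, $s-\beta\le|U|$. Thus the knot $\beta$ lies in $U^*$, and $\nu_\lambda\le|\cA|$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Put $\ell=\log n$, $\kappa=\sqrt n\,\ell$ and $\tau=\lfloor n/2\rfloor$. Define $X(t)=\sum_{t<i\le\tau}\varepsilon_i$ for $t<\tau$, and $X(t)=-\sum_{\tau<i\le t}\varepsilon_i$ for $t\ge\tau$. With probability tending to one, both of the following hold.
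\begin{enumerate}[label=(\roman*)]
\item $|\sum_{i\in W}\varepsilon_i|\le\sqrt{8\ell|W|}$ for all intervals $W$.
\item For every power of two $h\in[n^{1/4},n/4]$, and on each side of $\tau$, the walk $X$ both exceeds $\sqrt h/\ell^2$ and falls below $-\sqrt h/\ell^2$ within distance $h$ of $\tau$.
\end{enumerate}
The first is a union bound. For the second, embed the walks in Brownian motions. With probability tending to one, this changes all running extrema by $O(\sqrt\ell)$. By the reflection principle, each of the $O(\ell)$ corresponding Brownian requirements, at twice the level, fails with probability $O(\ell^{-2})$.

Assume (i) and (ii), and let $n$ be large. Consider a node $I=(a,b]$ with $u=\min(\tau-a,b-\tau)\ge n^{2/3}$, and let $\bar y$ be its mean. Then $C(I,t)=|S(t)|/v(t)$, where
\[
S(t)=\sum_{t<i\le b}(y_i-\bar y),\qquad v(t)^2=\frac{(t-a)(b-t)}{b-a}\le\frac n4 .
\]
By (i), $|\bar y|\le\kappa/u$ and $|S(t)|\le4\kappa$. Also $S(\tau-1)-S(\tau)=(1+o(1))\kappa$. Hence $M(I)\ge(1-o(1))\ell$, and $I$ is loud.

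For $|t-\tau|\le u/2$, we have $v(\tau)/v(t)=1+O(|t-\tau|/u)$. Therefore
\[
v(\tau)\,C(I,t)=|\gamma_\pm+X(t)|+O(\kappa|t-\tau|/u),
\]
where $\gamma_-=S(\tau)+\kappa$ applies for $t<\tau$, and $\gamma_+=S(\tau)$ for $t\ge\tau$.

Let $h$ be the largest power of two not exceeding $u^2/(\kappa^2\ell^6)$. Then $n^{1/4}\le h\le u/2$, and the remainder above is $O(\sqrt h/\ell^3)$ for $|t-\tau|\le h$. By (ii), each side of $\tau$ has a cut with $v(\tau)C(I,t)\ge|\gamma_\pm|+\sqrt h/(2\ell^2)$. By (i), all cuts on that side within distance $h/\ell^7$ have $v(\tau)C(I,t)\le|\gamma_\pm|+O(\sqrt h/\ell^3)$. The split is thus farther than $h/\ell^7$ from $\tau$, and the child containing $\tau$ has $u'\ge u^2/(n\ell^{16})$.

In terms of $x=u/(n\ell^{16})$, this says $x'\ge x^2$. At the root, $x\ge\ell^{-17}$. The node at depth $j$ containing $\tau$ therefore has $u\ge n^{2/3}$ as long as $17\cdot2^j\log\ell\le\ell/3$. This holds up to $j=(1-o(1))\log_2\ell$. \hfill$\square$

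\subsection{Proofs of Theorem \ref{thm:risk} and Corollary \ref{cor:approx}}\label{app:risk}

Set $\varphi(0)=0$, and $\varphi(N)=n$ for $N>n$. Then $\varphi$ is nondecreasing and subadditive, and
\begin{equation}\label{legendre}
\varphi(N)\le Nx+ne^{-x}\qquad\text{for all }x\ge0 .
\end{equation}

\begin{lemma}\label{lem:noise}
There are a constant $A_0\ge1$ and a random variable $Z\ge0$ with $\E Z\le4\sigma^2$ such that every family $\cW$ of disjoint intervals satisfies
\[
\sum_{W\in\cW}\|P_W\varepsilon\|^2\le A_0\sigma^2\varphi(\nu(\cW))+Z .
\]
\end{lemma}

\noindent\emph{Proof.} The least admissible $Z$ is a convex function of $\varepsilon$. By Jensen's inequality, adding an independent $N(0,\sigma^2\mathbf I-\Sigma)$ vector to $\varepsilon$ can only increase $\E Z$. We may therefore assume $\Sigma=\sigma^2\mathbf I$.

For each $l\ge0$ with $2^l\le n$, divide the integers into consecutive blocks $B$ of length $2^l$. Let $\xi_B$ be the maximum of $\|P_W\varepsilon\|$ over the intervals $W$ that start in $B$ and satisfy $2^l\le|W|<2^{l+1}$. By Lemma \ref{lem:poly}(a), a polynomial of unit norm on such a $W$ is bounded there by $A2^{-l/2}$. So is its total variation, since it has a bounded number of monotone pieces. Summation by parts and Doob's inequality give $\E\xi_B^2\le A\sigma^2$.

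For a set $\cA\subseteq\{1,\ldots,n\}$ of size $N\ge1$, let $\Psi_\cA^2$ be the maximum of $\sum_{W\in\cW}\|P_W\varepsilon\|^2$ over the families anchored by $\cA$. At each scale $l$, disjoint intervals start in distinct blocks. Only blocks within distance $2^{l+2}$ of $\cA$ can occur. Hence
\[
\E\Psi_\cA^2\le A\sigma^2\sum_{l\ge0}\min(N,\,n2^{-l})\le A\sigma^2\varphi(N).
\]
The function $\Psi_\cA$ is a maximum of norms of orthogonal projections of $\varepsilon$, so it is $1$-Lipschitz. There are at most $e^{\varphi(N)}$ sets of size $N$. By Gaussian concentration and a union bound, with probability at least $1-e^{-x}$,
\[
\Psi_\cA\le A\sigma\sqrt{\varphi(N)}+\sigma\sqrt{2\{\varphi(N)+N+x\}}\qquad\text{for all $N$ and all $\cA$ of size $N$.}
\]
Since $N\le\varphi(N)$, a suitable $A_0$ gives $\Pr(Z>4\sigma^2x)\le e^{-x}$ for all $x>0$. \hfill$\square$

\medskip\noindent\textbf{Part (a).}
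Fix $g$ and a partition into $k=k(g)$ polynomial pieces of $g$. Put
\[
\eta=f-g,\qquad z=\lambda/\Lambda,\qquad x=\frac{z^2}{4A_0\sigma^2},\qquad T=\|\eta\|^2+kz^2+\sigma^2ne^{-x}+Z .
\]
By Lemma \ref{lem:noise} and \eqref{legendre}, every family of disjoint intervals satisfies
\begin{equation}\label{noise}
\sum_{W\in\cW}\|P_W\varepsilon\|^2\le\tfrac14z^2\nu(\cW)+AT .
\end{equation}

We refine the pieces of $g$ as follows. In each piece, take the shortest prefix that contains an interval $W$ with $\|P_W(y-g)\|>z$. Divide this prefix into its last point and the rest, and repeat on the remainder of the piece until no such $W$ is left. Suppose that this is done $F$ times in all. The result is a partition into $N\le k+2F$ intervals, each of which is a single point or has $g$ as a witness of $z$-flatness.

The $F$ intervals $W$ are disjoint, and $y-g=\eta+\varepsilon$. By \eqref{noise},
\[
Fz^2\le2\|\eta\|^2+\tfrac12Fz^2+AT .
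\]
Thus $Nz^2\le AT$, and Theorem \ref{thm:det}(b) gives $\nu_\lambda z^2\le AT$. Let $P$ be the projection onto the piecewise polynomials on the segments of $\cS_\lambda$. Then \eqref{noise} and \eqref{legendre} show that $\|P\varepsilon\|^2\le AT$ and $\sigma^2\varphi(\nu_\lambda)\le AT$.

The vector $g-Pg$ vanishes on every segment that has no break of $g$ among its cuts. The breaks of $g$ divide the other segments into at most $2k$ intervals $W$ in all. Let $p_U$ be the witness from Theorem \ref{thm:det}(a) on the segment $U\supseteq W$. Since $g$ is a polynomial on $W$,
\[
\|g-p_U\|_W=\|P_W(g-p_U)\|\le A\lambda+\|\eta\|_W+\|P_W\varepsilon\| .
\]
Squaring, summing and using \eqref{noise} gives $\|g-Pg\|^2\le AT$. Moreover, $\|\fh_\lambda-f\|\le\|P\varepsilon\|+\|g-Pg\|+\|\eta\|$. We conclude that
\begin{equation}\label{pathwise}
\|\fh_\lambda-f\|^2+\sigma^2\varphi(\nu_\lambda)\le AT .
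\end{equation}
Now take expectations. The term $\E Z\le4\sigma^2$ is absorbed by $k\lambda^2$ if $\lambda\ge\sigma$, and by $\sigma^2ne^{-x}$ otherwise.

\medskip\noindent\textbf{Part (b).}
Up to a term that does not depend on $\lambda$, the criterion in \eqref{select} equals
\[
\|\fh_\lambda-f\|^2-2\langle\varepsilon,\fh_\lambda-g\rangle+K\sigma^2\varphi(\nu_\lambda).
\]
The vector $\fh_\lambda-g$ is piecewise polynomial on the common refinement of the two partitions. Adding the breaks of $g$ to the anchors shows that this refinement has anchor number at most $\nu_\lambda+k$. By Lemma \ref{lem:noise}, simultaneously for all $\lambda$,
\begin{align*}
2|\langle\varepsilon,\fh_\lambda-g\rangle|&\le\tfrac14\|\fh_\lambda-g\|^2+4\big\{A_0\sigma^2\varphi(\nu_\lambda+k)+Z\big\}\\
&\le\tfrac12\|\fh_\lambda-f\|^2+\tfrac12\|\eta\|^2+K\sigma^2\{\varphi(\nu_\lambda)+\varphi(k)\}+4Z .
\end{align*}
Comparing the criterion at $\widehat\lambda$ with its value at any $\lambda$ therefore gives
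\[
\tfrac12\|\fh_{\widehat\lambda}-f\|^2\le\tfrac32\|\fh_\lambda-f\|^2+2K\sigma^2\{\varphi(\nu_\lambda)+\varphi(k)\}+\|\eta\|^2+8Z .
\]
Choose $\lambda$ so that $x=\log(en/k)$. Then $T\le\|\eta\|^2+A\sigma^2\varphi(k)+Z$. Apply \eqref{pathwise} and take expectations.

\medskip\noindent\textbf{Corollary \ref{cor:approx}.}
Repeat the argument of part (a) with $f=y$, $\varepsilon=0$ and $T=\|y-g\|^2+kz^2$. Inequality \eqref{noise} is then trivial. We obtain $\|y-\fh_\lambda\|^2\le AT$ and $Nz^2\le AT$, and Theorem \ref{thm:det}(b) bounds $|\cS_\lambda|$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:rec}}\label{app:rec}

Each $\|P_W\varepsilon\|^2$ is a sum of at most $r+1$ squares of centred Gaussian variables with variance at most $\sigma^2$. Hence $\Pr(\|P_W\varepsilon\|>z_0)\le2(r+1)n^{-4}$. We work on the event that $\|P_W\varepsilon\|\le z_0$ for all intervals $W$, which has the stated probability.

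\begin{enumerate}[label=(\alph*)]
\item The vector $y$ is $(\lambda/\Lambda)$-flat on each of the $J+1$ true pieces. Nodes inside a true piece are therefore quiet, and Theorem \ref{thm:det}(b) applies with $N=J+1$.

\item Let $h=\rho_j(c_1\lambda)\le\Delta_j$, and suppose that no point of $\cS_\lambda$ lies at distance less than $h$ from $\tau_j$. Then $(\tau_j-h,\tau_j+h]$ lies in one segment. The witness $p$ from Theorem \ref{thm:det}(a) satisfies
\[
\|p_{j-1}-p\|_{(\tau_j-h,\tau_j]}\le A\lambda,\qquad\|p_j-p\|_{(\tau_j,\tau_j+h]}\le A\lambda .
\]
Since $h>r$, Lemma \ref{lem:poly}(b) gives $\|p_j-p_{j-1}\|_{(\tau_j-h,\tau_j+h]}\le A\lambda$. This contradicts the definition of $h$ if $c_1\ge1$ is large enough.

\item Take $c_2=5c_1$ and $c_3\ge c_1$, and write $\rho_j=\rho_j(c_3\lambda)$. If $\tau_j$ is a candidate, put $\tau_j^*=\tau_j$. Otherwise, let $\tau_j^*$ be the point given by (b). Its distance $h$ from $\tau_j$ satisfies $r<h<\rho_j(c_1\lambda)$. In both cases $|\tau_j^*-\tau_j|<\rho_j\le\Delta_j/4$, and $p_j-p_{j-1}$ has norm at most $c_1\lambda$ on the interval between $\tau_j$ and $\tau_j^*$. Put $\tau_0^*=0$ and $\tau_{J+1}^*=n$.

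It follows that $y$ is $3c_1\lambda$-flat on $(\tau_j^*,\tau_{j+1}^*]$, with witness $p_j$. Every contrast inside this interval is at most $3\sqrt2c_1\lambda<c_2\lambda$. Each rejected pair therefore has some $\tau_j^*$ strictly between its two points, and so $\widehat J\le J$.

Suppose that no selected point lies at distance less than $2\rho_j$ from $\tau_j$. Let $s$ be the largest point below $\tau_j$ among $\tau_{j-1}^*$ and the selected points. Let $s'$ be the smallest point above $\tau_j$ among $\tau_{j+1}^*$ and the selected points. Then $s\le\tau_j-2\rho_j$ and $s'\ge\tau_j+2\rho_j$. No selected point lies strictly between $s$ and $s'$, so $C((s,s'],\tau_j^*)\le c_2\lambda$. With $p=P_{(s,s']}y$, equation \eqref{contrast} and flatness give
\[
\|p_{j-1}-p\|_{(s,\tau_j^*]}\le8c_1\lambda,\qquad\|p_j-p\|_{(\tau_j^*,s']}\le8c_1\lambda .
\]
These intervals contain $(\tau_j-2\rho_j,\tau_j-\rho_j]$ and $(\tau_j+\rho_j,\tau_j+2\rho_j]$, respectively, each of which has more than $r$ points. Lemma \ref{lem:poly}(b) yields $\|p_j-p_{j-1}\|_{(\tau_j-\rho_j,\tau_j+\rho_j]}\le A\lambda$. This is a contradiction if $c_3$ is large enough.

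Each of the $J$ disjoint open windows $(\tau_j-2\rho_j,\tau_j+2\rho_j)$ thus contains a selected point. Together with $\widehat J\le J$, this proves (c). \hfill$\square$
\end{enumerate}

\renewcommand\refname{Bibliography}
\end{document}
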